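# EXACT LIMITS OF LOCALIZATION AND POWER ESTIMATION IN LARGE SENSOR ARRAYS UNDER GAUSSIAN NOISE WITH UNKNOWN TEMPORAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform linear array of $N$ sensors collects $T$ snapshots of finitely many sources, with $N$ proportional to $T$. The noise is Gaussian and white across sensors. Its temporal covariance is unknown and unstructured, with eigenvalues bounded above and below, and no noise-only data are available. For Gaussian sources of any fixed positive power, we determine the exact local asymptotic minimax error of angle estimation over all estimators. The sources may be mutually correlated, colored in time, and a fixed fraction of a beamwidth apart. For one source the error is $6/(N^3\chi^2)$, where $\chi^2$ is the chi-square divergence between two limiting spectral measures of the sample covariance matrix. For independent white Gaussian sources with distinct limiting angles, we also determine the minimax error of power estimation. Explicit estimators built from $n$ diagonally loaded inverses approach both bounds as $n$ grows. For one white Gaussian source, the bounds exceed the known-covariance Cramér–Rao bounds unless the noise is asymptotically white.

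**Index Terms**— Random matrix theory, correlated noise, minimax bound, localization, power estimation.

## 1. INTRODUCTION

Consider an array of $N$ sensors which must locate $K$ sources, and measure their powers, from an $N\times T$ data matrix $Y$. The noise has an unknown $T\times T$ temporal covariance $R$. When $N/T\to c>0$, this matrix has as many parameters, in order of magnitude, as there are observations. How accurately can the sources be estimated, and by which method?

For white noise and fixed $N$, the benchmark is the stochastic Cramér–Rao bound (CRB) [4]. For large arrays, the G-MUSIC estimator was introduced in [5] and analyzed in [6], [7]. Vinogradova, Couillet and Hachem [1], [2] treated unknown $R$. They use the isolated eigenvalues and eigenvectors of $YY^H$, which exist only above a power threshold, and they observe a large gap to an oracle that knows $R$. Their work leaves open how much of this gap is unavoidable. If $R$ is known to be Toeplitz, it can be estimated and the data whitened [3]. Without such structure, the CRB cannot be presumed attainable, as is usual with incidental parameters [11].

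Related optimality results hold within restricted classes of procedures. Ledoit and Péché [8] find the best function of a sample covariance matrix for covariance estimation. Robinson and Latimer [9] find the best one for Hotelling-type tests. Dudeja, Liu and Ma [10] find the best iterative algorithm of a given class for spiked models. Their matrix denoiser involves the density of a spectral measure in the signal direction, as does our bound. We know of no earlier exact bound over all estimators for the problem of [1].

This paper gives that bound. Theorem 2 treats the angles of Gaussian sources with general correlations, including the case of signal and noise both colored in time, which is excluded in [2]. Theorem 3 treats the powers of independent white Gaussian sources. For a single such source, Proposition 3 shows that part of the gap in [1] is unavoidable and that part of the angle gap can be removed.

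The main step is Proposition 4. It shows that, when the eigenvectors of $R$ are unknown, all the remaining Fisher information lies in quadratic statistics built from functions of the sample covariance matrix. Averaging over a group and the van Trees inequality [12] are classical devices. The new ingredient is a transfer of the score to the unitary group, where a monotonicity property of sample eigenvectors controls it.

Section 2 contains the background and the model, Section 3 the results, and Section 4 the proofs.

## 2. BACKGROUND ON RMT AND SYSTEM MODEL

### 2.1. Background

Throughout, $W$ has i.i.d. $\mathcal{CN}(0,1/T)$ entries, and the dependence on $T$ is omitted.

**A1.** $N/T\to c\in(0,\infty)$, $\kappa^{-1}I\preceq R\preceq\kappa I$ for a fixed $\kappa$, and the eigenvalue distribution of $R$ converges to $\nu$.

**Theorem 1** ([13], [14], [15]). *Let $V=WR^{1/2}$ have $N-d$ rows, with $d$ fixed. Put $\hat R=V^HV$ and $\tilde Q(z)=(\hat R-zI)^{-1}$. Under A1, almost surely:*

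*(a) The eigenvalue distributions of $VV^H$ and $\hat R$ converge to compactly supported laws $\mu$ and $\tilde\mu=c\mu+(1-c)\delta_0$. The Stieltjes transform $m$ of $\mu$ satisfies*
$$z=-\frac1{m}+\int\frac{t\,\nu(dt)}{1+cmt}.\tag{1}$$
*The law $\mu$ has mass $(1-1/c)_+$ at zero and a continuous density $\pi^{-1}\Im m(x)$ on $(0,\infty)$, where $m(x)$ is the boundary value of $m$.*

*(b) For $z<0$ and deterministic bounded vectors $u,v$,*
$$u^H\big[-z\tilde Q(z)-(I+cm(z)R)^{-1}\big]v\to0 .$$

We write
$$h(z)=\int\frac{\nu(dt)}{1+cm(z)t}=1-c-czm(z),\qquad q_j(x)=\frac1{x+j}\quad(j\ge1).$$
The $q_j$ span a dense subspace of $C[0,b]$ for every $b$. Indeed, a measure that annihilates them has a Stieltjes transform which is analytic at infinity and vanishes at every $-j$.

### 2.2. System model

We observe
$$Y=A(\omega)S^H+WR^{1/2},\qquad a(\omega)=N^{-1/2}\big[e^{-i\omega(l-(N+1)/2)}\big]_{l=1}^N .$$
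Here $A=[a(\omega_1),\dots,a(\omega_K)]$, the $\omega_k$ are electrical angles, and $S\in\mathbb C^{T\times K}$ holds the signals. Let $\dot A=[a'(\omega_k)]_k$, $A^+=(A^HA)^{-1}A^H$, $\Pi=AA^+$ and $\Pi^\perp=I-\Pi$. Put $G=YY^H$ and $Q(z)=(G-zI)^{-1}$.

Constants $L$, $\delta>0$ and $\bar\omega<\pi$ are known. Let $\Theta_k$ be the set of increasing $k$-tuples in $[-\bar\omega,\bar\omega]$ with gaps at least $\delta/N$.

**A2.** $K\in\{1,\dots,L\}$ is fixed. Each $\omega_k$ converges to a point of $(-\bar\omega,\bar\omega)$, and each $N(\omega_{k+1}-\omega_k)$ converges to a limit in $(\delta,\infty]$.

**A3.** $S$ is independent of $W$. For a deterministic nonnegative $K\times K$ matrix measure $\gamma$ and every continuous $\varphi$, we have $S^H\varphi(R)S\to\int\varphi\,d\gamma$ in probability. The matrix $P=\int d\gamma$ has a positive diagonal.

The sources are called *Gaussian* if in addition $\operatorname{vec}S\sim\mathcal{CN}(0,\Gamma/T)$ with $\|\Gamma\|$ bounded. The *reference model* is the model of [1] with Gaussian signals and general $R$. In it, the angles have distinct limits and the columns of $S$ are independent $\mathcal{CN}(0,p_kI/T)$ vectors, so that $\gamma=\operatorname{diag}(p_k)\,\nu$.

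Suppose the scaled differences of finitely many angles converge. Inside a cluster of angles at distance $O(1/N)$, the Gram matrix of the vectors $a$ and $a'/N$ tends to that of functions $e^{-i\tau u}$ and $-iue^{-i\tau u}$ in $L^2[-\frac12,\frac12]$. Different clusters become orthogonal. These functions are linearly independent for distinct $\tau$. Hence $(A^HA)^{-1}$ is uniformly bounded on each $\Theta_k$, and
$$A^HA\to\mathbf B\succ0,\qquad N^{-2}\dot A^H\Pi^\perp\dot A\to\mathbf H\succ0 .$$
In the reference model, $A^HA=I+O(1/N)$ and $\mathbf H=I/12$.

### 2.3. Minimax risk

Let $\mathcal N_T$ be the set of laws of
$$\big(A(\omega')\Phi S^H+WR^{1/2}\big)U^H,$$
where $U$ is any unitary matrix, $\|\omega'-\omega\|\le N^{-3/2}\log N$, and $\|\Phi-I\|\le N^{-1/2}\log N$. Thus the eigenvalues of the noise covariance $URU^H$ are given, but its eigenvectors are not. Every sequence drawn from $\mathcal N_T$ satisfies A1–A3 with the same limits. For a normalized real parameter $\vartheta$, define
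$$\mathcal R(\vartheta)=\lim_{M\to\infty}\liminf_{T\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\mathcal N_T}\ \mathbb E\min\{(\hat\vartheta-\vartheta)^2,M\},$$
where the infimum is over all functions of the data.

The risk of an estimator based on $G$ does not depend on $U$. For such estimators, which include those of [1], our lower bounds therefore hold at each fixed $R$, for instance an ARMA covariance. They do not restrict other estimators that exploit a known Toeplitz structure.

## 3. SOURCE DETECTION, LOCALIZATION, AND POWER ESTIMATION

### 3.1. Spectral measure at the steering vectors

**Proposition 1.** *Under A1–A3, $A^HF(G)A\to\int F\,d\boldsymbol\sigma$ in probability for every continuous $F$. Here $\boldsymbol\sigma$ is the compactly supported matrix measure with Stieltjes transform*
$$\mathbf M(z)=\Big(\frac{\mathbf B^{-1}}{m(z)}+\int\frac{\gamma(dt)}{1+cm(z)t}\Big)^{-1}.\tag{2}$$
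*Moreover $\boldsymbol\sigma\succeq\mathbf N^{-1}\mu$, where $\mathbf N=\mathbf B^{-1}+c^{-1}\int t^{-1}\gamma(dt)$.*

Let $\boldsymbol\rho$ be the density of the part of $\boldsymbol\sigma$ that is absolutely continuous with respect to $\mu$. With $\odot$ denoting the entrywise product, define
$$\mathbf J=\int\boldsymbol\rho^{-1}d\mu-\mathbf B^{-1},\qquad \mathcal I=2\Re\big(\mathbf H\odot\mathbf J^T\big).\tag{3}$$
The matrix $\mathcal I$ has the shape of the inverse stochastic CRB [4], with $\mathbf J$ replacing the classical signal factor. For $K=1$, we have $\mathbf J=\chi^2(\mu\,\|\,\boldsymbol\sigma)$ and $\mathcal I=\mathbf J/6$.

In the reference model, $\mathbf M$ is diagonal with entries $m/(1-p_kg)$, where $g=-mh$ is the function used in [1]. Taking imaginary parts on $(0,\infty)$, and letting $z\uparrow0$ for the atom, gives $\mathbf J=\operatorname{diag}(J_{p_k})$ with
$$J_p=\int_{(0,\infty)}\frac{|1-pg(x)|^2}{1+pcx|m(x)|^2}\,\mu(dx)+\Big(1-\frac1c\Big)_+\Big(1+\frac pc\int\frac{\nu(dt)}t\Big)-1 .\tag{4}$$
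The method of [1] uses $g$ outside the support of $\mu$. The bound depends on its values inside.

### 3.2. Source detection

Let $(\hat K,\tilde\omega)$ maximize the penalized least-squares criterion
$$\operatorname{tr}\big[\Pi(\omega')\big(G-N^{-1}(\operatorname{tr}G)I\big)\big]-kN^{-1/4}\tag{5}$$
over $1\le k\le L$ and $\omega'\in\Theta_k$.

**Proposition 2.** *Under A1–A3, $\mathbb P(\hat K=K)\to1$ and $\tilde\omega-\omega=O_P(N^{-3/2})$.*

This estimate serves only as a starting point.

### 3.3. Localization

Fix $n$ and put $Q_j=(G+jI)^{-1}$ and $\hat m_j=N^{-1}\operatorname{tr}Q_j$. With all array matrices evaluated at $\tilde\omega$, form
$$\mathcal K=\Pi^\perp[Q_1A,\dots,Q_nA],\qquad \mathcal L=[A^+Q_1A-\hat m_1I,\dots,A^+Q_nA-\hat m_nI],$$
and $\Psi=\mathcal K(\mathcal K^H\mathcal K)^{-1}\mathcal L^H$. Writing $\operatorname{dg}$ for the vector of diagonal entries, set
$$\hat\omega=\tilde\omega+\Big[\Re\big((\dot A^H\Pi^\perp\dot A)\odot(\Psi^H\Psi)^T\big)\Big]^{-1}\Re\operatorname{dg}(\dot A^H\Psi).\tag{6}$$

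**Theorem 2.** *Assume A1–A3. Then $\mathcal I$ is finite and positive definite.*

*(a) For every sufficiently large fixed $n$, $N^{3/2}(\hat\omega-\omega)$ converges in law to $\mathcal N(0,\mathcal I_n^{-1})$, and $\mathcal I_n\uparrow\mathcal I$ as $n\to\infty$.*

*(b) If the sources are Gaussian, then for every $v\in\mathbb R^K$,*
$$\mathcal R(N^{3/2}v^T\omega)=v^T\mathcal I^{-1}v .$$

The estimator uses neither $\nu$ nor $\gamma$, and no power threshold is required. Part (a) also covers QPSK, deterministic and coherent signals.

### 3.4. Power estimation

For $i,j\le n$, let $h_j=h(-j)$, $m_j=m(-j)$, and
$$C_{ij}(p)=\frac{\int q_iq_j\,d\mu-m_im_j}{c\,m_i^2m_j^2}+\frac{2p}{m_im_j}\int x\,q_iq_j\,d\mu+p^2\,ij\int q_iq_j\,d\tilde\mu .\tag{7}$$
Each of the three kernels is nonnegative and the last is positive definite. Define
$$I_{p,n}=\mathbf h^T\mathbf C(p)^{-1}\mathbf h,\qquad I_p=\lim_{n\to\infty}\uparrow I_{p,n},$$
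where $\mathbf h=(h_j)$ and $\mathbf C=(C_{ij})$.

For source $k$, form the centered, diagonally loaded Capon spectra
$$r_j=\frac1{a(\tilde\omega_k)^HQ_j\,a(\tilde\omega_k)}-\frac1{\hat m_j}.$$
Obtain $\hat{\mathbf h}$ and $\hat{\mathbf C}$ by substituting $N/T$ for $c$, the eigenvalue distribution of $G$ for $\mu$, and $r_1/\hat h_1$ for $p$. Set
$$\hat p_k=\frac{\hat{\mathbf h}^T\hat{\mathbf C}^{-1}\mathbf r}{\hat{\mathbf h}^T\hat{\mathbf C}^{-1}\hat{\mathbf h}} .$$

**Theorem 3.** *Consider the reference model under A1–A2, with $\Phi$ positive diagonal in $\mathcal N_T$. For each fixed $n$, $\sqrt T(\hat p_k-p_k)$ converges in law to $\mathcal N(0,1/I_{p_k,n})$. Moreover $0<I_{p_k}<\infty$ and*
$$\mathcal R(\sqrt T\,p_k)=1/I_{p_k}.$$

### 3.5. Comparison with the oracle and with G-MUSIC

Take $K=1$ in the reference model. When $R$ is known, the normalized CRBs are $6/J^{\rm or}$ and $1/I^{\rm or}$, where
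$$J^{\rm or}=\frac1c\int\frac{p^2\,\nu(dt)}{t(t+p)},\qquad I^{\rm or}=\int\frac{\nu(dt)}{(t+p)^2}.$$

**Proposition 3.** *In this setting:*

*(a) If $\nu$ is a point mass, then $J_p=J^{\rm or}$ and $I_p=I^{\rm or}$. Otherwise $J_p<J^{\rm or}$ and $I_p<I^{\rm or}$.*

*(b) Suppose the noise is ARMA and $p$ exceeds the threshold of [1, Prop. 2]. Then the largest eigenvalue of $G$ tends to some $\lambda_*>\max\operatorname{supp}\mu$, and the second tends to $\max\operatorname{supp}\mu$. Let $w=\boldsymbol\sigma(\{\lambda_*\})$. The G-MUSIC estimate of [1] is asymptotically normal at rate $N^{3/2}$, with variance*
$$6(1-w)/w>6/J_p .$$

For $c>1$, formula (4) also gives $\liminf_{p\to\infty}J_p/J^{\rm or}\ge1-1/c$, whatever the noise color.

## 4. PROOFS

Unless stated otherwise, random quantities converge in probability. Note that $\|G\|$ is bounded by a constant with probability tending to one. We write $D_u=\operatorname{diag}(u)$.

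### 4.1. Forms in the steering vectors

Let $E$ be a deterministic $N\times d$ isometry whose range contains that of $A$, and put $X=Y^HE$. The components of $Y$ orthogonal to $E$ form a matrix $V$ as in Theorem 1, independent of $X$. The Schur complement formula gives
$$\big(E^HQ(z)E\big)^{-1}=-z\big(I+X^H\tilde Q(z)X\big).\tag{8}$$
We use the isometries $E_1=A(A^HA)^{-1/2}$ and $E_2=\Pi^\perp\dot A(\dot A^H\Pi^\perp\dot A)^{-1/2}$.

*Proof of Proposition 1.* Take $E=E_1$. Then $X$ equals $S(A^HA)^{1/2}$ plus independent noise columns of covariance $R/T$. By Theorem 1(b), A3 and (1), for $z<0$ the right side of (8) tends to
$$m^{-1}I+\mathbf B^{1/2}\int\frac{\gamma(dt)}{1+cmt}\,\mathbf B^{1/2}.$$
This yields weak convergence and (2), which extends analytically to $\Im z>0$.

For $\Im z>0$ we have $\Im\mathbf M=(\Im m)\,\mathbf M^H\mathbf K\mathbf M$, where
$$\mathbf K=|m|^{-2}\mathbf B^{-1}+\int\frac{ct\,\gamma(dt)}{|1+cmt|^2}.$$
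The matrix $\begin{bmatrix}\mathbf N&\mathbf M^{-1}\\ \mathbf M^{-H}&\mathbf K\end{bmatrix}$ is nonnegative, because it is an integral of nonnegative rank-one $2\times2$ matrices tensored with $\mathbf B^{-1}$ or $\gamma(dt)$. Hence $\mathbf M^H\mathbf K\mathbf M\succeq\mathbf N^{-1}$. Stieltjes inversion gives the last claim. ∎

For real continuous $F,F'$, define
$$\mathbf L(F)=\mathbf B^{-1}\!\int F\,d\boldsymbol\sigma-\Big(\int F\,d\mu\Big)I,\qquad \mathbf V(F,F')=\int FF'd\boldsymbol\sigma-\int F\,d\boldsymbol\sigma\;\mathbf B^{-1}\!\int F'd\boldsymbol\sigma .$$
Let $\Xi_F(\omega')$ denote $\dot A^H\Pi^\perp F(G)A$ evaluated at $\omega'$.

**Lemma 1.** *The following hold, even if $S=0$.*

*(i) Uniformly over $b,b'$ of the form $N^{-r}a^{(r)}(\omega')$ with $r\le2$,*
$$b^H\big[F(G)-\Pi F(G)\Pi-N^{-1}(\operatorname{tr}F(G))\Pi^\perp\big]b'=O_P\big(\sqrt{\log N/N}\big).$$

*(ii) The matrix $\sqrt N E_2^H[F_1(G)A,\dots,F_n(G)A]$ converges in law to a matrix with i.i.d. centered circular Gaussian rows $\mathbf z$, where $\mathbb E\,\mathbf z^H\mathbf z=[\mathbf V(F_i,F_j)]_{i,j}$.*

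*(iii) If $u$ is random and $Nu\to0$, then*
$$\Xi_F(\omega+u)=\Xi_F(\omega)-N^2\mathbf HD_u\mathbf L(F)+o_P(N^2\|u\|).$$

*Proof.* The law of $G$ is invariant under conjugation by a Haar unitary $O$ of the range of $\Pi^\perp$.

(i) The mean of $OF(G)O^H$ over $O$ is $\Pi F(G)\Pi+(N-K)^{-1}\operatorname{tr}(\Pi^\perp F(G))\Pi^\perp$. An $\ell$-Lipschitz function of $O$ deviates from its mean by $s$ with probability at most $2e^{-c_0Ns^2/\ell^2}$ [16]. A union bound over an angle grid of mesh $N^{-2}$ proves the claim.

(ii) In law, $\Pi^\perp[F_j(G)A]_j$ is a Haar isometry times the square root of its Gram matrix. This Gram matrix converges to $[\mathbf V(F_i,F_j)]$ by Proposition 1. A fixed-size corner of a Haar isometry, multiplied by $\sqrt N$, is asymptotically standard Gaussian.

(iii) In direction $u$, we have $\partial\Pi=\Pi^\perp\dot AD_uA^++(\Pi^\perp\dot AD_uA^+)^H$ and
$$\partial\Xi_F=D_u\ddot A^H\Pi^\perp F(G)A-\dot A^H(\partial\Pi)F(G)A+\dot A^H\Pi^\perp F(G)\dot AD_u .$$
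At $\omega$, part (i) reduces this to $-N^2\mathbf HD_u\mathbf L(F)+o_P(N^2\|u\|)$. The matrices $A$, $\dot A/N$ and $\ddot A/N^2$ change by $o(1)$ when $\omega$ moves by $o(1/N)$. Integrating along the segment completes the proof. ∎

Put $\mathcal L_n=[\mathbf L(q_1),\dots,\mathbf L(q_n)]$ and $\mathcal V_n=[\mathbf V(q_i,q_j)]_{i,j\le n}$.

**Lemma 2.** *We have $\mathcal V_n\succ0$, and $\mathbf J_n=\mathcal L_n\mathcal V_n^{-1}\mathcal L_n^H$ increases to $\mathbf J$. Also, $\mathcal I$ is finite and positive definite.*

*Proof.* For $y=(y_j)$ with $y_j\in\mathbb C^K$, let $f=\sum_jq_jy_j$ and $f^\circ=f-\mathbf B^{-1}\int d\boldsymbol\sigma f$. Then
$$\mathcal L_ny=-\int f^\circ d\mu,\qquad y^H\mathcal V_ny=\int f^{\circ H}d\boldsymbol\sigma\,f^\circ .$$
Since $\boldsymbol\sigma\succeq\mathbf N^{-1}\mu$ and $\mu$ has infinite support, the second quantity vanishes only for $y=0$.

By density of the span of the $q_j$, the quantity $v^H\mathbf J_nv=\max_y\{2\Re v^H\mathcal L_ny-y^H\mathcal V_ny\}$ increases to the supremum of
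$$-2\Re\,v^H\!\int f\,d\mu-\int f^Hd\boldsymbol\sigma\,f$$
over $f\in L^2(\boldsymbol\sigma)$ with $\int d\boldsymbol\sigma f=0$. Removing this constraint amounts to adding a constant to $f$, which raises the supremum by $v^H\mathbf B^{-1}v$. The unconstrained supremum is $v^H\int\boldsymbol\rho^{-1}d\mu\,v\le v^H\mathbf Nv$. It is attained at $f=-\boldsymbol\rho^{-1}v$, set to zero on a $\mu$-null set carrying the singular part of $\boldsymbol\sigma$. This proves $\mathbf J_n\uparrow\mathbf J$.

Expanding $YY^H$ gives
$$\Pi\big(G-N^{-1}(\operatorname{tr}G)I\big)\Pi=AS^HSA^H+O_P(N^{-1/2}),\tag{9}$$
so $\mathbf L(\mathrm{id})=P\mathbf B$. No row of $P\mathbf B$ is zero. Testing with linear $f$ therefore shows that $\mathbf J_{kk}>0$ for all $k$. Finally, $\mathbf H\odot\mathbf J^T\succeq\lambda_{\min}(\mathbf H)\operatorname{diag}(\mathbf J_{kk})$ by Schur's product theorem. ∎

### 4.2. Proofs of Proposition 2 and Theorem 2(a)

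By Lemma 1(i) and (9), the criterion (5) equals, uniformly,
$$\|AS^H\|_F^2-\|\Pi^\perp(\omega')AS^H\|_F^2-kN^{-1/4}+o_P(N^{-1/4}).$$
Comparison with the true parameter shows that $\hat K\le K$ with probability tending to one, and that $\Pi^\perp(\tilde\omega)AP\to0$.

Thus $APe_k$, in which $a(\omega_k)$ has coefficient $P_{kk}>0$, is asymptotically a bounded combination of the columns of $A(\tilde\omega)$. Pass to subsequences along which all scaled angle differences converge. The linear independence in Section 2.2 then forces an entry of $\tilde\omega$ to lie within $o(1/N)$ of $\omega_k$. Hence $\hat K=K$ and $N(\tilde\omega-\omega)\to0$.

The maximum is therefore interior, so $\Re\operatorname{dg}[\Xi_{\rm id}(\tilde\omega)(A^HA)^{-1}]=0$. By Lemma 1(ii) and (iii), this equation reads
$$N^2\big(\Re(\mathbf H\odot P^T)+o_P(1)\big)(\tilde\omega-\omega)=O_P(\sqrt N).$$
The limiting matrix is positive definite, which proves Proposition 2.

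In (6) we now have $\mathcal K^H\mathcal K\to\mathcal V_n$, $\mathcal L\to\mathcal L_n$ and $\Psi^H\Psi\to\mathbf J_n$. Put $\mathcal I_n=2\Re(\mathbf H\odot\mathbf J_n^T)$, which is invertible for large $n$, and $u=N^{3/2}(\tilde\omega-\omega)$. Lemma 1(iii) gives
$$N^{-1/2}\dot A^H\Psi=\mathbf H^{1/2}\sqrt N E_2^H[Q_jA(\omega)]_j\,\mathcal V_n^{-1}\mathcal L_n^H-\mathbf HD_u\mathbf J_n+o_P(1).$$
The second term cancels $\tilde\omega-\omega$ in (6). By Lemma 1(ii), the diagonal $\zeta$ of the first term is asymptotically circular Gaussian with covariance $\mathbf H\odot\mathbf J_n^T$. So $\Re\zeta$ has limiting covariance $\mathcal I_n/4$, and
$$N^{3/2}(\hat\omega-\omega)=2\mathcal I_n^{-1}\Re\zeta+o_P(1).$$
Together with Lemma 2, this proves Theorem 2(a). ∎

### 4.3. The information left when the eigenvectors are unknown

Let $X\in\mathbb C^{T\times d}$, with $x=\operatorname{vec}X\sim\mathcal{CN}(0,\Sigma/T)$ and $\|\Sigma^{\pm1}\|$ bounded. Let $V$ be as in Theorem 1 and independent of $X$. In this subsection $G=[X,V^H]^H[X,V^H]$.

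The score for a Hermitian perturbation $D$ of $\Sigma$ is
$$\xi(D)=Tx^H\Sigma^{-1}D\Sigma^{-1}x-\operatorname{tr}\Sigma^{-1}D,$$
and $\mathbb E\,\xi(D)\xi(D')=\operatorname{tr}\Sigma^{-1}D\Sigma^{-1}D'$.

Let $\mathcal S$ be the set of finite sums $f=\sum_jF_jq_j$ with Hermitian $d\times d$ coefficients $F_j$. Write $f(\hat R)=\sum_jF_j\otimes\tilde Q(-j)$ and
$$Z_f=\xi\big(\Sigma f(\hat R)\Sigma\big)=Tx^Hf(\hat R)x-\operatorname{tr}\Sigma f(\hat R).$$

**Proposition 4.** *For deterministic Hermitian $D$ of bounded norm,*
$$\limsup_T\frac1T\,\mathbb E\big|\mathbb E[\xi(D)\mid G]\big|^2\le\sup_{f\in\mathcal S}\ \limsup_T\frac1T\,\mathbb E\big[2\xi(D)Z_f-Z_f^2\big].$$

We first set up a lemma. The law of $V$ has density proportional to $\exp(-T\operatorname{tr}\hat R(R^{-1}-I))$ with respect to a bi-unitarily invariant law. So $V$ can be realized through a singular value decomposition with the following properties.

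- The left singular vectors are independent of everything else.
- We have $\hat R=\hat U\Lambda\hat U^H$, with $\Lambda=\operatorname{diag}(\lambda_1\le\dots\le\lambda_T)$.
- Given $\Lambda$, the matrix $\hat U$ has density proportional to $\exp(-T\operatorname{tr}\Lambda\hat U^HR^{-1}\hat U)$ with respect to Haar measure.

Split $\{1,\dots,T\}$ into deterministic intervals $I$ of sizes $n_I\ge\alpha T$, with $\alpha>0$ fixed. Let $\hat\Pi_I$ be the projector on the columns of $\hat U$ indexed by $I$. Let $\mathcal F$ be the $\sigma$-field generated by $\Lambda$ and the $\hat\Pi_I$. Call $\sum_IF_I\otimes\hat\Pi_I$ a *step matrix*, and put
$$\epsilon_I=n_I^{-2}\sum_{i,j\in I}|\lambda_i-\lambda_j| .$$
Below, constants $C$ do not depend on the partition, while $C_\alpha$ may depend on $\alpha$.

**Lemma 3.** *Let $D$ be Hermitian and $\mathcal F$-measurable, with $\|D\|\le1$. Suppose $D$ is orthogonal to all step matrices for the trace inner product. Then for large $T$,*
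$$\mathbb E\big|\mathbb E[\xi(D)\mid G]\big|^2\le CT\,\mathbb E\max_I\epsilon_I+C_\alpha .$$

*Proof.* **Step 1: conditioning.** Condition on $\mathcal F$ until Step 5. Write $\hat U=U_0O$, where $U_0$ is $\mathcal F$-measurable and $O=\oplus_IO_I$ is block unitary. Work in the basis $U_0$, and let $X_I$ and $\mathsf M_I$ be the blocks of $X$ and $R^{-1}$ indexed by $I$.

The $O_I$ are independent of each other and of $X$. Their densities are proportional to $e^{-\mathcal H_I}$, where
$$\mathcal H_I(O_I)=T\operatorname{tr}(\Lambda_IO_I^H\mathsf M_IO_I).$$
The matrix $G$ is a function of $\Lambda$, $O^HX$ and the left singular vectors. It therefore suffices to bound $\mathbb E[\xi(D)\mid\mathcal F,O^HX]$ in $L^2$.

We will use that $(Tn_I^{-1}X_I^HX_I)^{-1}$ has bounded moments of every fixed order. Indeed, each of its diagonal entries is a reciprocal squared distance from one column to the span of the others. Given the other columns, that column is Gaussian with covariance at least $I/(Cn_I)$.

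**Step 2: a vector field that preserves the block Gram matrices.** For a vector field $u$, let
$$\partial^*u=2T\Re\,x^H\Sigma^{-1}u-\operatorname{div}u,$$
so that $\mathbb E[\psi\,\partial^*u]=\mathbb E[\partial_u\psi]$ for test functions $\psi$. The linear field $u=\frac12D\Sigma^{-1}x$ satisfies $\partial^*u=\xi(D)$ and $\mathbb E(ux^H+xu^H)=D/T$.

Regard $u$ as a $T\times d$ matrix with blocks $u_I$. By the orthogonality hypothesis,
$$\Upsilon_I=X_I^Hu_I+u_I^HX_I$$
has mean zero. Its entries are therefore $O(T^{-1/2})$ in every $L^r$. Define
$$u_I'=u_I-\tfrac12X_I(X_I^HX_I)^{-1}\Upsilon_I .$$
Then $X_I^Hu_I'$ is skew-Hermitian.

The field $u-u'$ is a sum of boundedly many terms $\varphi w$. Here $w$ is a linear field of norm at most one, and $\varphi$ is the real or imaginary part of an entry of $\frac12(X_I^HX_I)^{-1}\Upsilon_I$. We have $\partial^*(\varphi w)=\varphi\,\partial^*w-\partial_w\varphi$, with
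$$\|\varphi\|_4=O(T^{-1/2}),\qquad\|\partial^*w\|_4=O(T^{1/2}),\qquad\|\partial_w\varphi\|_2=O(1).$$
Hence
$$\mathbb E|\xi(D)-\partial^*u'|^2\le C_\alpha.\tag{10}$$

**Step 3: transfer to the unitary group.** Put $X_I^+=(X_I^HX_I)^{-1}X_I^H$ and
$$\mathsf A_I=u_I'X_I^+-(u_I'X_I^+)^H(I-X_IX_I^+).$$
This matrix is skew-Hermitian, depends only on $X$, and satisfies $\mathsf A_IX_I=u_I'$. Let $\mathsf A=\oplus_I\mathsf A_I$.

Let $\psi$ be smooth, with compact support in the set where every block has rank $d$. Then
$$\partial_{u'}[\psi(O^HX)]=\frac d{ds}\Big|_{s=0}\psi\big((e^{-s\mathsf A}O)^HX\big).$$
Write $\partial_{\mathsf A_I}\mathcal H_I=\frac d{ds}\mathcal H_I(e^{s\mathsf A_I}O_I)|_{s=0}$. Integrate by parts in $X$, and then in $O$ with $X$ fixed. This gives
$$\mathbb E[\psi(O^HX)\,\partial^*u']=-\mathbb E\Big[\psi(O^HX)\sum_I\partial_{\mathsf A_I}\mathcal H_I\Big].$$
Such $\psi$ are dense in $L^2$. Given $X$, the summands on the right are independent and centered. Therefore
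$$\mathbb E\big|\mathbb E[\partial^*u'\mid O^HX]\big|^2\le\sum_I\mathbb E\,\mathcal Q_I(\mathsf A_I).\tag{11}$$
Here, for a fixed skew-Hermitian $\mathsf B$,
$$\mathcal Q_I(\mathsf B)=\mathbb E(\partial_{\mathsf B}\mathcal H_I)^2=\mathbb E\,\partial^2_{\mathsf B}\mathcal H_I=T\,\mathbb E\operatorname{tr}\big(O_I\Lambda_IO_I^H[[\mathsf M_I,\mathsf B],\mathsf B]\big).\tag{12}$$
The second equality is another integration by parts. So $\mathcal Q_I$ is a nonnegative quadratic form whose norm, relative to the Frobenius norm, is at most $4\kappa T\lambda_T$.

**Step 4: averaging over $X$.** The matrix $\mathsf Z=\sqrt{T/n_I}\,[X_I,u_I]$ is centered circular Gaussian, with covariance of norm at most $C/n_I$. Let $\mathcal G=\mathsf Z^H\mathsf Z$.

By construction, $\mathsf A_I=\mathsf Z\,\theta(\mathcal G)\mathsf Z^H$. Here $\theta$ takes skew-Hermitian values and is a fixed polynomial in the entries of $\mathcal G$ and of the inverse of its upper-left $d\times d$ block. The mean $\mathbb E\mathcal G$ and the inverse of its upper-left block are bounded by $C$. Also, $\mathcal G-\mathbb E\mathcal G=O(n_I^{-1/2})$ in every $L^r$. Thus $\mathsf A^0=\mathsf Z\,\theta(\mathbb E\mathcal G)\mathsf Z^H$ satisfies
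$$\mathbb E\|\mathsf A_I-\mathsf A^0\|_F^2\le C/n_I .$$

For any fixed $\mathsf B$, the Gaussian quadratic form $\operatorname{tr}\mathsf B\mathsf A^0$ has mean at most $C\|\mathsf B\|_F/\sqrt{n_I}$ in modulus, and variance at most $C\|\mathsf B\|_F^2/n_I^2$. So $\mathsf A_I$ is the sum of a term of mean square norm at most $C/n_I$ and a centered term with covariance at most $C/n_I^2$. It follows that
$$\mathbb E\,\mathcal Q_I(\mathsf A_I)\le C\big(T\lambda_T/n_I+\operatorname{tr}\mathcal Q_I/n_I^2\big).\tag{13}$$

**Step 5: monotonicity.** Over an orthonormal basis of skew-Hermitian matrices,
$$\sum_{\mathsf B}[[\mathsf M_I,\mathsf B],\mathsf B]=2(\operatorname{tr}\mathsf M_I)I-2n_I\mathsf M_I .$$
Now condition only on $\Lambda$, and let $\phi_i=\mathbb E[(\hat U^HR^{-1}\hat U)_{ii}\mid\Lambda]\in[0,\kappa]$. By (12),
$$\mathbb E[\operatorname{tr}\mathcal Q_I\mid\Lambda]=T\sum_{i,j\in I}(\lambda_i-\lambda_j)(\phi_j-\phi_i).\tag{14}$$

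The sequence $\phi_i$ is nonincreasing. To see this, let $\eta=(\hat U^HR^{-1}\hat U)_{ii}-(\hat U^HR^{-1}\hat U)_{jj}$. Exchanging columns $i$ and $j$ of $\hat U$ reverses the sign of $\eta$ and multiplies the density by $e^{T(\lambda_i-\lambda_j)\eta}$. Hence, for $\lambda_i\ge\lambda_j$,
$$2(\phi_i-\phi_j)=\mathbb E\big[\eta\,(1-e^{T(\lambda_i-\lambda_j)\eta})\mid\Lambda\big]\le0 .$$
The oscillations of $\phi$ over the intervals $I$ therefore sum to at most $\kappa$. By (14),
$$\sum_In_I^{-2}\,\mathbb E[\operatorname{tr}\mathcal Q_I\mid\Lambda]\le\kappa T\max_I\epsilon_I .$$
Combining this with (10), (11), (13) and $\mathbb E\lambda_T\le C$ proves the lemma. ∎

*Proof of Proposition 4.* Pass to a subsequence that attains the left side. For $f,f'\in\mathcal S$, the traces
$$T^{-1}\operatorname{tr}Df(\hat R),\qquad T^{-1}\operatorname{tr}\Sigma f(\hat R)\Sigma f'(\hat R)$$
change by $O(1/T)$ when one row of $V$ is replaced. By the Efron–Stein inequality, their variances tend to zero. Along a further subsequence they converge to deterministic limits $\ell(f)$ and $\langle f,f'\rangle$.

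Since $T^{-1}\|f(\hat R)\|_F^2\to\int\|f\|_F^2\,d\tilde\mu$, these forms extend continuously to the Hermitian-valued space $L^2(\tilde\mu)$. There $\langle\cdot,\cdot\rangle$ is an equivalent inner product. Write $\ell=\langle f_*,\cdot\rangle$. The right side of the proposition is at least
$$\sup_{f\in\mathcal S}\big(2\ell(f)-\langle f,f\rangle\big)=\langle f_*,f_*\rangle .$$

Fix $f\in\mathcal S$ and $\epsilon>0$. List the cells $[j\epsilon,(j+1)\epsilon)$ of positive $\tilde\mu$-mass in increasing order. Choose the intervals $I$ so that the $n_I/T$ tend to these masses. Convergence of the eigenvalue quantiles gives $\limsup\mathbb E\max_I\epsilon_I\le\epsilon$.

A function $s$ that is constant on cells defines a step matrix $\hat s$. Quantile convergence also gives
$$T^{-1}\|\hat s-f'(\hat R)\|_F^2\to\|s-f'\|^2_{L^2(\tilde\mu)}\qquad(f'\in\mathcal S).$$
By density of $\mathcal S$, the two trace limits therefore hold for step matrices too.

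Let $s$ equal, on each cell, the value of $f$ at its left endpoint. Decompose $D=D_1+D_2+D_3$, where $D_1=\Sigma\hat s\Sigma$ and $D_2$ is the orthogonal projection of $D-D_1$ on the step matrices.

- We have $T^{-1}\mathbb E\,\xi(D_1)^2\to\langle s,s\rangle$.
- For each of the finitely many basis step functions $s'$, we have $T^{-1}\operatorname{tr}(D-D_1)\hat s'\to\langle f_*-s,s'\rangle$. Hence $\limsup T^{-1}\mathbb E\,\xi(D_2)^2\le C\|f_*-s\|^2$.
- The projection is a blockwise normalized partial trace, so it contracts the operator norm. Thus $\|D_3\|\le C_f$ independently of $\epsilon$, and Lemma 3 applies to $D_3/C_f$.

Altogether,
$$\limsup T^{-1/2}\big\|\mathbb E[\xi(D)\mid G]\big\|_2\le\langle s,s\rangle^{1/2}+C\|f_*-s\|+CC_f\sqrt\epsilon .$$
Let $\epsilon\to0$, and then $f\to f_*$. ∎

### 4.4. Proof of Theorem 2(b)

Part (a) holds along every sequence in $\mathcal N_T$. It gives $\mathcal R\le v^T\mathcal I_n^{-1}v$ for all large $n$, and hence $\mathcal R\le v^T\mathcal I^{-1}v$.

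**Reduction to Fisher information.** Take a smooth path of models in $\mathcal N_T$, indexed by $|t|\le t_0$, along which $\vartheta$ is affine with slope $\beta$. Give $U$ the Haar prior. Given $Y$, the law of $YU^H$ depends only on $G$, and $G$ can be recovered from $YU^H$. The score of the mixture is therefore $\mathbb E[s_t\mid G]$, where $s_t$ is the score for $U=I$.

Suppose that $\limsup\mathbb E|\mathbb E[s_t\mid G]|^2\le\iota$ along every sequence $t=t_T\in[-t_0,t_0]$. The van Trees inequality [12] bounds the Bayes squared error for $t$ from below by the reciprocal of the mean Fisher information plus the prior information. The prior density $t_0^{-1}\cos^2(\pi t/2t_0)$ has information $\pi^2/t_0^2$. For large $M$, projecting the estimator on the range of $\vartheta$ removes the truncation without increasing the loss. Hence
$$\mathcal R\ge\beta^2/(\iota+\pi^2/t_0^2).\tag{15}$$

**The path.** For $u\in\mathbb R^K$, take
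$$\omega(t)=\omega+tN^{-3/2}u,\qquad\Phi(t)=I-tN^{-3/2}A^+\dot AD_u .$$
With $\Delta=\mathbf H^{1/2}D_u$ and $E_2$ evaluated at $\omega(t)$,
$$\frac d{dt}\big[A(\omega(t))\Phi(t)\big]=N^{-1/2}\big(E_2\Delta+o(1)\big).$$
The $o(1)$ term changes the score by $o(1)$ in $L^2$, so we discard it.

At the given $t$, absorb $\Phi(t)$ into $S$ and put $X=[X_1,X_2]=Y^H[E_1,E_2]$. The block $X_2$ is pure noise, independent of $X_1$. The score is $s_t=N^{-1/2}\xi(D)$, where $D$ is the derivative of $\Sigma$ under $X_2\mapsto X_2+\tau S\Delta^H$ at $\tau=0$. This $D$ has bounded norm, so Proposition 4 applies.

**Evaluating the supremum.** Under $X_2\mapsto-X_2$, the score is odd. The part of $Z_f$ coming from the diagonal blocks of $f$ is even, so it can only decrease the objective. It thus suffices to consider
$$Z=2\sqrt N\,\Re\operatorname{tr}\sum_{j\le n}z_jm_j\,X_2^H\tilde Q(z_j)X_1\,\mathbf B^{-1/2}\mathbf M(z_j)C_j,\qquad z_j=-j,$$
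with arbitrary $K\times K$ matrices $C_j$. The deterministic factors inserted here are invertible and lose no generality. Stack the $C_j$ into a matrix $\mathcal C$.

The off-diagonal block in (8) is $O_P(T^{-1/2})$. Block inversion therefore gives
$$\sqrt N E_2^HQ(z)A=zm(z)\sqrt N\,X_2^H\tilde Q(z)X_1\,\mathbf B^{-1/2}\mathbf M(z)+o_P(1).\tag{16}$$
Since $Z$ has bounded moments of every order, (16) and Lemma 1(ii) imply
$$\mathbb EZ^2\to2\operatorname{tr}\mathcal C^H\mathcal V_n\mathcal C .$$
Next, $\mathbb E[s_tZ]$ is the derivative of $\mathbb EZ$ along the path. By Theorem 1(b) and (2), $-z\,\mathbb E\,S^H\tilde Q(z)S\to\mathbf M^{-1}-m^{-1}\mathbf B^{-1}$. Consequently
$$\mathbb E[s_tZ]\to2\Re\operatorname{tr}\sum_j\Delta\big(\mathbf B^{-1}\mathbf M(z_j)-m_jI\big)C_j=2\Re\operatorname{tr}\Delta\mathcal L_n\mathcal C .$$
Maximizing over $\mathcal C$, and then over $n$, we obtain
$$\sup_Z\ \lim_T\mathbb E[2s_tZ-Z^2]=2\operatorname{tr}\Delta\mathbf J\Delta^H=u^T\mathcal Iu .\tag{17}$$
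So (15) holds with $\iota=u^T\mathcal Iu$ and $\beta=v^Tu$. Take $u=\mathcal I^{-1}v$ and let $t_0\to\infty$. ∎

### 4.5. Proof of Theorem 3

Write $p=p_k$ and $\tilde Q_j=\tilde Q(-j)$. We first show that
$$T^{-1}ij\operatorname{tr}\tilde Q_i(R+pI)\tilde Q_j(R+pI)\to C_{ij}(p).\tag{18}$$
The $p^2$ term follows from Theorem 1(a). The term linear in $p$ follows from the resolvent identity and $T^{-1}\operatorname{tr}R\tilde Q(z)\to-1-1/(zm(z))$, with a derivative in $z$ when $i=j$.

For the remaining term, apply (16) with $K=1$ and $S=0$. By Lemma 1(ii), the left side has limiting covariance $\int q_iq_j\,d\mu-m_im_j$. The right side has limiting covariance
$$c\,ij\,m_i^2m_j^2\lim T^{-1}\mathbb E\operatorname{tr}\tilde Q_iR\tilde Q_jR .$$
Equating the two and using the Efron–Stein inequality proves (18).

**The estimator.** At $\omega_k$, the function $a^HQ_ja$ has derivative $O_P(\sqrt N)$, by Lemma 1(ii) and $\|\Pi a'(\omega_k)\|=O(1)$. Its second derivative is $O(N^2)$ everywhere. Replacing $\tilde\omega_k$ by $\omega_k$ thus costs $O_P(1/T)$.

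Use (8) with $E=E_1=A+O(1/N)$. Its off-diagonal entries are $O_P(T^{-1/2})$, so
$$\frac1{a(\omega_k)^HQ_ja(\omega_k)}=j+j\,x_k^H\tilde Q_jx_k+O_P(1/T).$$
Here $x_k$ is the $k$th column of $X$. It is independent of $\hat R$ and has covariance $(R+pI+O(1/N))/T$.

We also have
$$1/\hat m_j=j+jT^{-1}\operatorname{tr}R\tilde Q_j+O_P(1/T),\qquad\hat h_j=jT^{-1}\operatorname{tr}\tilde Q_j+O(1/T).$$
For the first identity, apply (8) with $d=1$ to pure noise and expand the reciprocal to second order around its mean. This gives the identity with $\hat m_j$ and the trace replaced by their expectations. The two unnormalized traces have bounded variance by the Gaussian Poincaré inequality, and finite-rank perturbations change them by $O(1)$. The second identity follows from $\hat h_j=jT^{-1}\operatorname{tr}(Y^HY+jI)^{-1}$ and the same rank bound.

Therefore
$$r_j-p\hat h_j=j\big[x_k^H\tilde Q_jx_k-\mathbb E(x_k^H\tilde Q_jx_k\mid\hat R)\big]+O_P(1/T).$$
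Given $\hat R$, any linear combination of the brackets is a sum of independent centered exponential variables with weights $O(1/T)$. By Lyapunov's theorem and (18), $\sqrt T(\mathbf r-p\hat{\mathbf h})$ converges in law to $\mathcal N(0,\mathbf C(p))$. Consistency of $\hat{\mathbf h}$ and $\hat{\mathbf C}$ gives the stated limit law. The argument holds along every sequence in $\mathcal N_T$, so $\mathcal R\le1/I_p$.

**The lower bound.** Take the path $p+t/\sqrt T$. The law of the other sources depends on neither $t$ nor $U$. They can be simulated and added to the data, so we may assume $K=1$.

Apply Proposition 4 with $d=1$, $\Sigma=R+(p+t/\sqrt T)I$ and $D=I$. For $f=\sum_jw_j\,jq_j$, the objective tends to $2w^T\mathbf h-w^T\mathbf C(p)w$ by (18). Its supremum over $w$ and $n$ is $I_p$. This is positive because $h_1>0$. It is at most $\lim T^{-1}\mathbb E\,\xi(I)^2=\int(t+p)^{-2}\nu(dt)$. Now (15) gives $\mathcal R\ge1/I_p$. ∎

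### 4.6. Proof of Proposition 3

(a) By (17) and Section 4.5, each deficit from the oracle is, up to a positive constant, the infimum over $f\in\mathcal S$ of the limit of
$$T^{-1}\mathbb E\big(\xi(D)-Z_f\big)^2=T^{-1}\mathbb E\big\|\Sigma^{1/2}\big(\Sigma^{-1}D\Sigma^{-1}-f(\hat R)\big)\Sigma^{1/2}\big\|_F^2 .$$
The nonzero blocks of $\Sigma^{-1}D\Sigma^{-1}$ are multiples of $\varphi(R)$. Here $\varphi(t)=1/(t(t+p))$ for the angle and $\varphi(t)=(t+p)^{-2}$ for the power.

If $\nu$ is a point mass, then $\varphi(R)$ is asymptotically scalar in normalized Frobenius norm, and the infimum is zero.

Otherwise, each block $f_0(\hat R)$ of $f(\hat R)$ commutes with $\hat R$, so
$$\|[\varphi(R),\hat R]\|_F\le2\|\hat R\|\,\|\varphi(R)-f_0(\hat R)\|_F .$$
Computing in the eigenbasis of $R$ gives
$$T^{-1}\mathbb E\|[\varphi(R),\hat R]\|_F^2\to c\iint st\,(\varphi(s)-\varphi(t))^2\,\nu(ds)\nu(dt).$$
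This limit is positive because $\varphi$ is injective. Since $\|\hat R\|$ is bounded outside an event of exponentially small probability, the infimum is positive.

(b) The estimate maximizes $a^HF(G)a$, where $F$ is continuous, zero near $[0,\max\operatorname{supp}\mu]$, and one near $\lambda_*$. The point $\lambda_*$ is the only pole of $m/(1-pg)$ to the right of the support. Thus $\mathbf L(F)=w\in(0,1)$ and $\mathbf V(F,F)=w(1-w)$. Lemma 1(i) gives an error $o_P(1/N)$. Parts (ii) and (iii) then give asymptotic normality with variance $6\mathbf V/\mathbf L^2=6(1-w)/w$.

By Jensen's inequality,
$$1+J_p\ge\frac1{\int\boldsymbol\rho\,d\mu}\ge\frac1{1-w},$$
and equality throughout requires $\boldsymbol\sigma=(1-w)\mu+w\delta_{\lambda_*}$. Suppose this holds. Let $z(y)$ be the right side of (1) at $m=y$. Comparing Stieltjes transforms on $(-\infty,0)$ yields
$$y\,\big(\lambda_*-z(y)\big)\Big[\Big(1+p\int\frac{y\,\nu(dt)}{1+cyt}\Big)^{-1}-(1-w)\Big]=w$$
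on an interval of positive $y$. By analyticity, it holds for all $y>0$.

As $y\to\infty$, we have $z(y)\to0$, so the bracket must tend to zero. This gives
$$J_p=\frac w{1-w}=\frac pc\int\frac{\nu(dt)}t>J^{\rm or},$$
contradicting (a). Hence $J_p>w/(1-w)$. ∎

## 5. CONCLUSIONS

For a large uniform linear array in spatially white Gaussian noise with unknown, well-conditioned temporal covariance, we have found the exact minimax error of localization for Gaussian sources. We have also found the minimax error of power estimation in the reference model. A bank of diagonally loaded inverses approaches both bounds. For one white Gaussian source, unknown noise color has a strictly positive cost, and in ARMA noise the isolated eigenvector does not carry all the available information on the angle. The power bound is given as an increasing limit of explicit quantities rather than in closed form. The choice of the number of loadings at finite $N$ is not addressed.
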